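# When, and by how much, complex wavelets beat real wavelets in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A real signal can be denoised by thresholding its coefficients in a complex Daubechies basis and keeping the real part of the result. In simulations this beats thresholding with real wavelets, but the known risk bounds do not show why. We compare the two methods for Gaussian noise of known variance and thresholds near the universal one. Our main result is the exact asymptotic risk for a piecewise $C^N$ signal whose $N$th derivative is not identically zero, where $N$ is the number of vanishing moments. Hard thresholding needs a further condition that excludes ties. On every such signal, every complex Daubechies wavelet is asymptotically strictly better than every real orthonormal wavelet whose filter is no longer, because part of the bias lies in the discarded imaginary component. The risk ratio is eventually below 1/30 for Lawton's six-tap wavelet. For the best wavelet of order $N$, its upper limit decreases faster than every power of $N$. For hard thresholding we also prove a strict asymptotic gain in average risk over real Daubechies wavelets of the same order in two further settings. These are stationary Gaussian signals with power-law spectra of smoothness below $N$ and, with a slightly raised threshold, randomly shifted and scaled step functions.

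*Keywords:* Asymptotic relative efficiency; Complex Daubechies wavelets; Curve estimation; Spectral factorization; Thresholding.

## 1 Introduction

Suppose that we wish to recover a real function $g$ from the observations

$$y_p=g(p/n)+e_p,\qquad p=0,\dots,n-1,\tag{1}$$

where $n=2^J$ and the $e_p$ are independent centred normal variables. Their variance is assumed known, and we scale it to be one. Wavelet shrinkage (Donoho and Johnstone, 1994) is nearly always applied to (1) with one of the real wavelets of Daubechies (1992). The equations defining those wavelets also have complex solutions (Lawton, 1993; Lina and Mayrand, 1995).

Barber and Nason (2004) thresholded real data in these complex bases and discarded the imaginary part of the estimate. In their simulations the mean squared error was often about a quarter lower than that of the best real-wavelet methods. They sought an explanation in a bound for the risk of a single coefficient, but the bound came out slightly weaker than its real counterpart.

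Later simulation studies with complex filters include Reményi and Vidakovic (2018) and Kulkarni and Vidakovic (2026). The closest theory is that of Olhede and Walden (2004), Olhede (2007) and Fryzlewicz (2007), who study the thresholding of a real coefficient with the help of companion coefficients. Their calculations show that a companion which carries signal can lower the risk. They do not order the risks of two different Daubechies bases, and we know of no earlier result that does.

Such a comparison is delicate because all Daubechies wavelets of a given order have the same support, vanishing moments and Fourier modulus. The usual constants for approximation error (Unser and Blu, 1998) and integrated squared error (Hall and Patil, 1995) therefore cannot separate them. We show that the phase does separate them once the real part is taken. On the piecewise smooth signals of Theorem 1 the real solutions all tie, every complex solution is strictly better, and the gain is unbounded as the order grows.

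Section 2 describes the wavelets and the estimator. Section 3 gives the exact asymptotic risk for piecewise smooth signals and the size of the gain. Section 4 treats stationary Gaussian signals and step functions, and section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Wavelets and shrinkage rules

### 2.1 Real and complex Daubechies wavelets

A Daubechies filter of order $N$ has $2N$ taps and transfer function $m$ given by

$$m(\xi)=\Big(\frac{1+e^{-i\xi}}2\Big)^NL(\xi),\qquad |L(\xi)|^2=P_N\{\sin^2(\xi/2)\},\qquad P_N(z)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}z^k .$$

Here $L$ is a polynomial of degree $N-1$ in $e^{-i\xi}$ with $L(0)=1$. The polynomial $P_N$ satisfies

$$(1-z)^NP_N(z)+z^NP_N(1-z)=1.\tag{2}$$

Each conjugate pair of zeros of $P_N$ allows four quadratic factors for $L$, two real and two complex. The solutions are therefore

$$L(\xi)=L_0(\xi)\prod_{\zeta\in Z}e^{-i\xi}\{1-\sin^2(\xi/2)/\zeta\},\tag{3}$$

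where $Z$ is any set of non-real zeros of $P_N$ containing no conjugate pair, and $L_0$ has real coefficients and accounts for the remaining zeros. We call the wavelet *real* if $Z$ is empty and *complex* otherwise. Complex solutions exist for all $N\ge3$. For $N=3$ they are Lawton's wavelet and its conjugate.

Put $m_1(\xi)=e^{-i(2N-1)\xi}\,\overline{m(\xi+\pi)}$. The father and mother wavelets are supported on $[0,2N-1]$ and have Fourier transforms $\hat\phi(\xi)=\prod_{q\ge1}m(2^{-q}\xi)$ and $\hat\psi(\xi)=m_1(\xi/2)\hat\phi(\xi/2)$. Orthonormality gives $\sum_l|\hat\phi(\xi+2\pi l)|^2=1$.

We use the periodic discrete transform. At level $j$ write $r=J-j$, and define the sequence $w^{(r)}$ by

$$\sum_pw^{(r)}_pe^{-ip\xi}=2^{r/2}\,m_1(2^{r-1}\xi)\prod_{q=0}^{r-2}m(2^q\xi).\tag{4}$$

The unit vector $\psi_{jk}\in\mathbb C^n$ is $w^{(r)}$ shifted by $2^rk$ and wrapped modulo $n$. The step functions $\psi^{(r)}(x)=2^{r/2}w^{(r)}_{\lfloor2^rx\rfloor}$ converge to $\psi$ in $L_2$, since they have unit norm and their Fourier transforms converge pointwise to $\hat\psi$.

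Expanding (4) at zero shows that the moments of $w^{(r)}$ of order below $N$ vanish, and that

$$\frac1{N!}\sum_pp^N\,\overline{w^{(r)}_p}=\omega\mu\,2^{r(N+1/2)},\qquad \omega=\frac{L(\pi)}{|L(\pi)|},\qquad\mu=4^{-N}\binom{2N-1}N^{1/2}.\tag{5}$$

### 2.2 The estimator

Let $d^*_{jk}=d_{jk}+\varepsilon_{jk}$ be the coefficient of $\psi_{jk}$ in the data vector $\mathbf y=\mathbf g+\mathbf e$. Let $\Pi_{jk}$ be the orthogonal projection onto the span of $\operatorname{Re}\psi_{jk}$ and $\operatorname{Im}\psi_{jk}$, and put $\theta_{jk}=\|\Pi_{jk}\mathbf y\|^2$.

For a real wavelet $\theta_{jk}=d_{jk}^{*2}$. In general, regard complex numbers as vectors in $\mathbb R^2$ and let $\Sigma_j$ be the covariance matrix of $\varepsilon_{jk}$. When $\Sigma_j$ is invertible, $\theta_{jk}=d_{jk}^{*T}\Sigma_j^{-1}d^*_{jk}$. This is the statistic that Barber and Nason adapted from Downie and Silverman (1998).

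Fix a primary resolution $j_0$. For $j\ge j_0$ set

$$\hat d_{jk}=h(\theta_{jk}/\lambda)\,d^*_{jk}.$$

We assume that $h:[0,\infty)\to[0,1]$ is non-decreasing, zero on $[0,1]$ and continuous on $(1,\infty)$, and that $x\{1-h(x)\}^2$ is bounded. Hard thresholding is $h(x)=I(x>1)$, and soft thresholding of $\theta^{1/2}$ is $h(x)=(1-x^{-1/2})_+$.

Inverting the transform gives a complex vector $\tilde{\mathbf g}$, and the estimate is its real part. With hard thresholding and $\lambda=2\log n$, this is Barber and Nason's multiwavelet style estimator if $\psi$ is complex, and ordinary universal thresholding if $\psi$ is real. Its risk satisfies

$$R_\psi=E\|\operatorname{Re}\tilde{\mathbf g}-\mathbf g\|^2\ \le\ E\|\tilde{\mathbf g}-\mathbf g\|^2=2^{j_0}+\sum_{j\ge j_0}\sum_kE|\hat d_{jk}-d_{jk}|^2,\tag{6}$$

with equality for real wavelets. Norms of vectors are Euclidean, so the average mean squared error is $R_\psi/n$.

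We record some elementary bounds, omitting subscripts and writing $C$ for constants that do not depend on $n$. Since $|d^*|^2\le\theta$,

$$|\hat d-d|\le|\varepsilon|+C\lambda^{1/2},\qquad|\hat d-d|^2\le|d|^2+|\varepsilon|^2I(\theta>\lambda).\tag{7}$$

In particular, no coefficient has risk above $C\lambda$ when $\lambda\ge1$. For standard normal $X$ we have $E\{X^2f(X^2)\}=Ef(\chi^2_3)$, and hence

$$E\{|\varepsilon|^2I(\|\Pi\mathbf e\|^2>x)\}\le P(\chi^2_4>x)=(1+x/2)e^{-x/2}.\tag{8}$$

For a real wavelet the left side equals $P(\chi_3^2>x)$.

### 2.3 Constants that depend on the phase

Define

$$\rho=\Big|\int\psi^2\Big|,\qquad b(x)=\omega\sum_{k\in\mathbb Z}\psi(x-k),\qquad\gamma=\int_0^1\{\operatorname{Re}b(x)\}^2dx.$$

Periodized wavelets such as $b$ are known to give the shape of the approximation error for smooth functions (Sweldens and Piessens, 1994). We shall see that $\int_0^1|b|^2=1$, so $\gamma$ is the proportion of that error which survives taking the real part. In terms of (3), let

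$$\beta(\xi)=\sum_{\zeta\in Z}\arg\{1-\sin^2(\xi/2)/\zeta\},\qquad\Theta(\xi)=\sum_{q\ge1}\beta(2^{-q}\xi).$$

**Proposition 1** *For every Daubechies wavelet,*

$$\gamma=\sum_{l\ \mathrm{odd}}|\hat\phi(\pi l)|^2\cos^2\Theta(2\pi l).\tag{9}$$

*A real wavelet has $\rho=\gamma=1$. A complex wavelet has $\rho<1$ and $0<\gamma<1$.*

*Proof: See appendix A.*

If $2^j\ge2N$, then $\Sigma_j$ has eigenvalues $(1\pm\rho_r)/2$, where $\rho_r=|\int(\psi^{(r)})^2|$. Consequently

$$|d^*_{jk}|^2\le\tfrac12(1+\rho_r)\,\theta_{jk}.\tag{10}$$

As $r\to\infty$ these matrices converge to a matrix $\Sigma$ with eigenvalues $(1\pm\rho)/2$. For a complex wavelet put

$$\kappa=\omega^T\Sigma^{-1}\omega\ \ge\ 2/(1+\rho)>1 .$$

For a real wavelet put $\kappa=1$.

## 3 Piecewise smooth signals

### 3.1 Exact asymptotic risk

Call $g$ *piecewise $C^N$* if $[0,1]$ can be divided into finitely many intervals, on the interior of each of which $g$ has a uniformly continuous $N$th derivative. Jumps between the pieces are allowed. Define

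$$t_j(x)=\mu\,n^{1/2}2^{-j(N+1/2)}g^{(N)}(x),\qquad B_n(\lambda)=\sum_{j\ge0}2^j\int_0^1t_j^2\,\{1-h(t_j^2/\lambda)\}^2\,dx .$$

The function $B_n$ is non-decreasing in $\lambda$, and it is the same for all Daubechies wavelets of order $N$.

**Theorem 1** *Let $g$ be piecewise $C^N$ with $g^{(N)}\not\equiv0$. If $h$ is discontinuous, assume also that $|g^{(N)}|$ takes no non-zero value on a set of positive measure. Let $\lambda/\log n$ tend to a finite limit $c>4N/(2N+1)$. Then, for every Daubechies wavelet of order $N$,*

$$R_\psi\sim\gamma\,B_n(\lambda/\kappa),\qquad E\|\tilde{\mathbf g}-\mathbf g\|^2\sim B_n(\lambda/\kappa).$$

*Both quantities are of exact order $n^{1/(2N+1)}\lambda^{2N/(2N+1)}$.*

The theorem and the corollary below are proved in appendix B. The universal threshold has $c=2$ and is always covered. The extra condition prevents a positive proportion of the coefficients at a level from lying on the threshold. If $g$ is analytic on each piece, the condition fails only when some piece is a polynomial of degree exactly $N$.

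Theorem 1 identifies two separate effects. The bivariate statistic acts as though the threshold had been divided by $\kappa$. Discarding the imaginary part then multiplies the remaining risk by $\gamma$.

**Corollary 1** *Assume the conditions of Theorem 1. Let $\psi$ be any complex Daubechies wavelet of order $N$, and let $\psi_0$ be any real orthonormal wavelet whose filter has at most $2N$ taps. If both use the same rule and threshold, then*

$$\limsup_{n\to\infty}R_\psi/R_{\psi_0}\le\gamma<1 .$$

*For hard thresholding the same bound holds if each risk is replaced by its infimum over $\lambda>0$.*

Thus the real wavelet cannot close the gap even if its global hard threshold is chosen with knowledge of $g$.

### 3.2 Size of the gain

**Theorem 2**

*(a) Every Daubechies wavelet of order $N$ satisfies $|\gamma-\cos^2\Theta(2\pi)|\le(\pi/4)^{2N}$.*

*(b) Lawton's wavelet has $\gamma<1/30$.*

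*(c) Let $\gamma_N$ be the least value of $\gamma$ among the Daubechies wavelets of order $N$. Then $\gamma_N=O(N^{-K})$ for every $K$.*

The proof is in appendix C. By (a), the gain is largely decided by one angle. For Lawton's wavelet that angle is about $85^\circ$, so the leading bias is almost purely imaginary. Barber and Nason regarded the imaginary part of their estimates as negligible. It is small beside the signal, but under the conditions of Theorem 1 its expected energy for this wavelet is eventually more than 29 times the risk.

Formula (9) also gives a criterion for choosing among complex wavelets. The value of $\cos^2\Theta(2\pi)$ is roughly 0.4 for the complex wavelet of order 4. It is roughly 0.04, 0.3, 0.7 and 0.9 for the four complex wavelets of order 5.

## 4 Rough and discontinuous signals

In section 3 the risk is limited by the order of the wavelet. We now consider two models in which it is limited by the irregularity of the signal. Throughout this section $\psi$ is a complex and $\psi_0$ a real Daubechies wavelet of the same order $N$. Thresholding is hard, with

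$$\lambda\ge2\log n,\qquad\lambda\sim2\log n.$$

The signal is random and independent of the noise, and risks are averaged over it.

### 4.1 Stationary Gaussian signals

**Theorem 3** *Let $\mathbf g$ be a centred Gaussian vector with a circulant covariance matrix. Let $S_l$ be its eigenvalue at frequency $l$, for $-n/2<l\le n/2$.*

*(a) There is a constant $C$, depending only on $\psi$ and $j_0$, such that for all large $n$ and every spectrum*

$$R_\psi\le(1+C\lambda^{-1/2})R_{\psi_0}+C\lambda .$$

*(b) If $S_l\asymp n(1+|l|)^{-2s-1}$ uniformly in $l$ and $n$, with $0<s<N$, then $\limsup R_\psi/R_{\psi_0}<1$.*

*(c) Replace thresholding in the complex basis by $\hat d_{jk}=E(d_{jk}\mid d^*_{jk})$ for $j\ge j_0$. For every $n$ and every spectrum, the risk is at most that of any coefficient-by-coefficient rule applied with $\psi_0$ at those levels.*

The proof, in appendix D, rests on a comparison inequality for a single coefficient. That inequality holds for all covariances of the signal and noise components.

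### 4.2 Step functions

The risk at a jump depends on its position relative to the dyadic grid and on its height relative to the threshold. We average over both.

**Theorem 4** *Let $g_0$ be a step function of period one with $K\ge2$ jumps in each period. Let $g(t)=Ag_0(t-U)$, where $A>0$, and $U$ and $\log_2A^2$ are independent and uniform on $[0,1]$. Put $\nu=\limsup ne^{-\lambda/2}$. Then $R_{\psi_0}\sim3K(2N-1)\log_2n$, and*

$$\limsup_{n\to\infty}\frac{R_\psi}{R_{\psi_0}}\le\frac{2+\rho}3+\frac{\nu\log2}{3K(2N-1)} .$$

The proof is in appendix E. For the threshold $\lambda=2\log(n\log n)$ of Sardy (2000) we have $\nu=0$, so the bound is always below one. For $\lambda=2\log n$ it is below one when $K(2N-1)(1-\rho)>\log2$.

## 5 Conclusions and discussion

A complex Daubechies basis gains in two ways on real data. Each coefficient is tested in a plane rather than on a line, and part of the error is imaginary and can be removed. Theorems 3 and 4 use only the additional dimension. The second effect is responsible for the large factors in Theorem 2.

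Taking the real part averages the estimates from two conjugate bases. It is therefore related to cycle-spinning (Coifman and Donoho, 1995) and to alias cancellation in dual-tree transforms (Selesnick *et al.*, 2005). Those methods are designed to produce cancellation. Here it arises within a single orthonormal transform and can be computed exactly. Since $\gamma>0$ it is never complete, so the rate in Theorem 1 is the same for real and complex wavelets.

The results have three main limitations. First, the variance neglected in Theorem 1 is smaller than the squared bias only by a factor of order $\log n$, so a thirtyfold gain should not be expected at ordinary sample sizes. Second, the real competitor is never allowed a longer filter, which would give it a better rate on sufficiently smooth signals. Third, we claim no ordering for arbitrary signals, for level-dependent or empirical Bayes thresholds, or for cycle-spun estimators. It would be useful to settle the last two cases, and to know whether $\gamma_N$ decreases exponentially.

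## A Proof of Proposition 1

Put $Q=e^{2i\Theta}$, a continuous even function with $Q(0)=1$. By (3), $m(\xi)=e^{2i\beta(\xi)}\overline{m(-\xi)}$. Hence

$$\hat\phi(\xi)=Q(\xi)\overline{\hat\phi(-\xi)},\qquad\hat\psi(2\xi)=e^{-2i\beta(\xi+\pi)}Q(\xi)\overline{\hat\psi(-2\xi)},\qquad Q(2\xi)=e^{2i\beta(\xi)}Q(\xi).\tag{11}$$

Equation (3) also gives $\omega^2=e^{2i\beta(\pi)}$.

Now $m_1(\pi l)$ is $0$ for even $l$ and $-1$ for odd $l$. The Fourier series of $b$ is therefore

$$b(x)=-\omega\sum_{l\ \rm odd}\hat\phi(\pi l)e^{2\pi ilx}.$$

It follows that $\int_0^1|b|^2=1$ and

$$\int_0^1b^2=\omega^2\sum_{l\ \rm odd}\hat\phi(\pi l)\hat\phi(-\pi l)=\sum_{l\ \rm odd}|\hat\phi(\pi l)|^2Q(2\pi l).$$

Since $2(\operatorname{Re}b)^2=|b|^2+\operatorname{Re}(b^2)$, we obtain (9). The claims for real wavelets are immediate.

Now let $\psi$ be complex. We first show that $Q$ is not $2\pi$-periodic. If it were, Parseval's identity and (11) would give

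$$\int\phi(x)\phi(x-k)\,dx=\frac1{2\pi}\int_{\mathbb R}Q|\hat\phi|^2e^{ik\xi}\,d\xi=\frac1{2\pi}\int_0^{2\pi}Qe^{ik\xi}\,d\xi .$$

The left side vanishes for large $|k|$, so $Q$ would be a trigonometric polynomial of modulus one, and hence a monomial. Since $Q$ is even and $Q(0)=1$, this forces $Q\equiv1$, and then $e^{2i\beta}\equiv1$. The polynomial $\prod_{\zeta\in Z}(1-z/\zeta)$ would thus be real on $[0,1]$. This is impossible, because $Z$ is non-empty and contains no conjugate pair.

If $\rho=1$, then $\psi$ is a constant multiple of $\bar\psi$, and the second identity in (11) makes $Q$ periodic. Hence $\rho<1$.

The filter $m$ vanishes only at odd multiples of $\pi$, so all the weights in (9) are positive. If $\gamma$ were 0 or 1, then $Q(2\pi l)$ would be the same for all odd $l$. For odd $k$ and integers $a\ge1$, the periodicity of $\beta$ would then give

$$1=\frac{Q\{2\pi(k+2^a)\}}{Q(2\pi k)}=\frac{Q(2\pi k2^{-a}+2\pi)}{Q(2\pi k2^{-a})}.$$

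The points $k2^{-a}$ are dense, so $Q$ would again be periodic. Hence $0<\gamma<1$. ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 The real part of a slowly varying expansion

**Lemma 1** *Let $j_*\to\infty$ and $J-j_*\to\infty$, and fix $D$. Let $c_{jk}$ be complex random variables. Suppose that, for each $|q|\le D$ and with $j=j_*+q$, the function $x\mapsto c_{j,\lfloor2^jx\rfloor}$ converges in $L_2(dx\times dP)$ to $\omega a_q(x)$, where $a_q\in L_2[0,1]$ is real and non-random. Then*

$$2^{-j_*}E\Big\|\operatorname{Re}\sum_{|j-j_*|\le D}\sum_kc_{jk}\psi_{jk}\Big\|^2\longrightarrow\gamma\sum_{|q|\le D}2^q\int_0^1a_q^2 .$$

**Proof:** The $\psi_{jk}$ are orthonormal, and taking real parts is a contraction. By approximation in $L_2$, we may therefore assume that the $a_q$ are constant on the cells of a fixed dyadic partition, and that $c_{jk}=\omega a_q(k2^{-j})$.

Let $\mathbf b_j=\omega\sum_k\psi_{jk}$. This vector has period $2^r$, and its $p$th entry is $2^{-r/2}\omega\sum_{k\in\mathbb Z}\psi^{(r)}(2^{-r}p-k)$. The $\psi^{(r)}$ have uniformly bounded supports and converge to $\psi$ in $L_2$. Hence $2^{-j}\|\operatorname{Re}\mathbf b_j\|^2\to\gamma$.

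By (4), the Fourier coefficient of $\mathbf b_j$ at frequency $2\pi l2^{-r}$ contains the factor $m_1(\pi l)$, which vanishes for even $l$. A shift by $2^{r-1}$ therefore changes the sign of $\mathbf b_j$. The same shift fixes $\mathbf b_{j'}$ for every $j'>j$. Thus $\operatorname{Re}\mathbf b_j$ and $\operatorname{Re}\mathbf b_{j'}$ are orthogonal over each period of $\mathbf b_j$, and so over each cell once $n$ is large.

On each cell the expansion equals $\sum_qa_q\mathbf b_{j_*+q}$, apart from a bounded number of wavelets that cross the ends of the cell. These contribute $O(1)$ to the norm, which is negligible beside $2^{j_*/2}$. Summing over the cells proves the lemma. ∎

### B.2 Coefficients that can be neglected

Put $M=(n/\lambda)^{1/(2N+1)}$ and $j_*=\lfloor\log_2M\rfloor$. Call $(j,k)$ *regular* if $2^{-j}[k,k+2N-1]$ lies in the interior of one piece of $g$. Each level has a bounded number of irregular indices. By (7), their total contribution to the sum in (6) is $O(\lambda J)=o(\lambda M)$. The levels $j<j_*-D$ contribute at most $C2^{-D}\lambda M$.

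For a regular index, every vector in the range of $\Pi_{jk}$ annihilates polynomials of degree below $N$ and is supported on at most $2N2^r$ consecutive points. Taylor's theorem gives

$$|d_{jk}|^2\le\|\Pi_{jk}\mathbf g\|^2\le Cn2^{-j(2N+1)}=C\lambda(M2^{-j})^{2N+1}.$$

For $j>j_*+D$ we therefore have $\|\Pi_{jk}\mathbf g\|\le\delta\lambda^{1/2}$, where $\delta\to0$ as $D\to\infty$. By (7) and (8), the regular indices at these levels contribute at most

$$C2^{-2ND}\lambda M+nP\{\chi^2_4>(1-\delta)^2\lambda\}.$$

The last term is $n^{1-c(1-\delta)^2/2+o(1)}$. Since $1-c/2<1/(2N+1)$, it is $o(M)$ when $D$ is large.

### B.3 The critical levels

It is enough to prove the theorem along subsequences on which $M2^{-j_*}$ converges, say to $a\in[1,2]$. Define

$$u_q(x)=\mu\,(a2^{-q})^{N+1/2}g^{(N)}(x),\qquad a_q=u_q\{1-h(\kappa u_q^2)\}.$$

Then $\lambda^{-1/2}t_{j_*+q}\to u_q$. By assumption, $h$ is continuous at $\kappa u_q(x)^2$ for almost every $x$. Dominated convergence, with the bound $C\min(2^q,2^{-2Nq})$ for the $q$th term, gives

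$$\frac{B_n(\lambda/\kappa)}{\lambda2^{j_*}}\longrightarrow\sum_{q\in\mathbb Z}2^q\int_0^1a_q^2\ \in(0,\infty).\tag{12}$$

The limit is positive because $a_q=u_q\not\equiv0$ for large $q$. This proves the statement about the order of $B_n$.

For regular indices, (5), Taylor's theorem and the Cauchy–Schwarz inequality give, uniformly in $k$ as $j\to\infty$,

$$d_{jk}=\omega\mu\,n^{1/2}2^{-j(N+1/2)}\{g^{(N)}(k2^{-j})+o(1)\}.\tag{13}$$

Fix $q$ and a point $x$ interior to a piece, and take $j=j_*+q$ and $k=\lfloor2^jx\rfloor$. Then $\lambda^{-1/2}d_{jk}\to\omega u_q(x)$, while $E|\varepsilon_{jk}|^2=1$ and $\Sigma_j\to\Sigma$. Hence $\theta_{jk}/\lambda\to\kappa u_q(x)^2$ in probability. For almost every $x$ it follows that

$$\lambda^{-1/2}(d_{jk}-\hat d_{jk})=\lambda^{-1/2}\big[\{1-h(\theta_{jk}/\lambda)\}d_{jk}-h(\theta_{jk}/\lambda)\varepsilon_{jk}\big]\longrightarrow\omega a_q(x)$$

in mean square. By (7) and dominated convergence, this also holds in $L_2(dx\times dP)$.

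Apply Lemma 1 to these normalized errors. Let $n\to\infty$ and then $D\to\infty$, using B.2 and the triangle inequality for the remaining levels. We find that $R_\psi/(\lambda2^{j_*})$ tends to $\gamma$ times the limit in (12). Using orthonormality in place of Lemma 1 gives the same result for $E\|\tilde{\mathbf g}-\mathbf g\|^2$ without the factor $\gamma$. ∎

### B.4 Proof of Corollary 1

A real orthonormal filter with at most $2N$ taps is either a Daubechies filter of order $N$ or has exactly $N'<N$ vanishing moments (Daubechies, 1992, chapter 6).

In the second case (13) holds with $N'$ in place of $N$ and a different non-zero constant, and $g^{(N')}\not\equiv0$. At a level with $2^j\asymp n^{1/(2N'+1)}$, a positive proportion of the coefficients have $|d|\asymp1$. When $\lambda\to\infty$, each is set to zero with probability tending to one. Under hard thresholding at any $\lambda$, each has risk at least $E\min(d^2,\varepsilon^2)$. So $R_{\psi_0}$ is at least of order $n^{1/(2N'+1)}$, and both ratios in the corollary tend to zero.

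In the first case, Theorem 1 gives $R_\psi/R_{\psi_0}\sim\gamma B_n(\lambda/\kappa)/B_n(\lambda)\le\gamma$. It remains to treat the optimized hard thresholds. Choose $c_1$ with $c_1<4N/(2N+1)<\kappa c_1$, and put $\lambda_1=c_1\log n$. At the threshold $\kappa\lambda_1$, Theorem 1 gives $R_\psi\sim\gamma B_n(\lambda_1)$. At any threshold $\lambda$,

$$R_{\psi_0}\ge\sum d_{jk}^2P(\theta_{jk}\le\lambda)+\sum E\{\varepsilon_{jk}^2I(\theta_{jk}>\lambda)\}.$$

If $\lambda\ge\lambda_1$, the first sum is at least its value at $\lambda_1$. That value is at least $\{1+o(1)\}B_n(\lambda_1)$ by the convergence at the critical levels in B.3, which did not use the lower bound on $c$.

If $\lambda<\lambda_1$, each term of the second sum is at least $E\{\varepsilon^2I(\varepsilon>\lambda_1^{1/2})\}$. The sum is then at least $n^{1-c_1/2+o(1)}$, which is of larger order than $B_n(\lambda_1)$. ∎

## C Proof of Theorem 2

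Write $z_q=\sin^2(2^{-q}\pi)$, so that

$$\Theta(2\pi)=\sum_{\zeta\in Z}\sum_{q\ge1}\arg(1-z_q/\zeta).\tag{14}$$

### C.1 Parts (a) and (b)

The weights in (9) sum to one. Since $|m(\pi/2)|^2=1/2$, the terms $l=\pm1$ have total weight $\prod_{q\ge2}|m(2^{-q}\pi)|^2$. Using (2), we obtain

$$|\gamma-\cos^2\Theta(2\pi)|\le\sum_{q\ge2}\{1-|m(2^{-q}\pi)|^2\}=\sum_{q\ge3}z_q^NP_N(1-z_q).\tag{15}$$

Part (a) follows from $P_N(1-z_q)\le P_N(1)\le4^N/2$ and $z_q\le\pi^24^{-q}$.

For Lawton's wavelet $P_3(z)=1+3z+6z^2$ and, up to conjugation, $-1/\zeta=(3+i\sqrt{15})/2$. Thus

$$\Theta(2\pi)=\sum_{q\ge1}\arctan\frac{\sqrt{15}\,z_q}{2+3z_q}.$$

To four decimal places the first six terms are 0.6591, 0.5054, 0.2285, 0.0696, 0.0183 and 0.0046. The remainder is positive and less than $2\pi^2\sum_{q\ge7}4^{-q}<0.002$. Hence $1.485<\Theta(2\pi)<1.488$, and $\cos^2\Theta(2\pi)<0.0074$.

The first two terms on the right of (15) are less than 0.02492 and 0.00053. The others sum to less than $10\pi^6\sum_{q\ge5}64^{-q}<0.00002$. Therefore $\gamma<0.0329<1/30$.

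### C.2 A regularly spaced family of zeros

The asymptotic location of the zeros of $P_N$ is known (Shen and Strang, 1996; Kateb and Lemarié-Rieusset, 1997). We need a local analytic form of that result, which we derive directly.

Work in a small disc about $z_*=(1-\sqrt2)/2$ on which $|1-z|\ge1.1$. Reversing the order of summation gives

$$P_N(1-z)=\binom{2N-2}{N-1}(1-z)^{N-1}V_N(z),\qquad V_N(z)=\sum_{k=0}^{N-1}\frac{\binom{2N-2-k}{N-1}}{\binom{2N-2}{N-1}}(1-z)^{-k}.$$

The $k$th coefficient of $V_N$ is at most $2^{-k}$, so $|V_N-1|\le5/6$. Hence $z^NP_N(1-z)=(-1)^N\exp\{NF_N(z)\}$, where

$$F_N(z)=F(z)+\frac1N\log\Big\{4^{-N}\binom{2N-2}{N-1}\frac{V_N(z)}{1-z}\Big\},\qquad F(z)=\log\{-4z(1-z)\}.$$

These functions are analytic and real on the real axis, and $F_N\to F$ uniformly. Also $F(z_*)=0$ and $F'(z_*)\ne0$. For large $N$, the inverses $F_N^{-1}$ therefore exist on a fixed disc about zero and converge uniformly to $F^{-1}(u)=\{1-(1+e^u)^{1/2}\}/2$.

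Fix a small $\delta>0$. Consider the grid of points $x=l/N$ in $(0,\delta)$ with $l\equiv N\pmod2$. By (2), each $\zeta(x)=F_N^{-1}(i\pi x)$ is a zero of $P_N$. Its conjugate is $F_N^{-1}(-i\pi x)$, so these zeros are distinct and non-real, and no two are conjugate. Put

$$H(z)=\sum_{q\ge1}\log(1-z_q/z),\qquad f_N(x)=\operatorname{Im}H\{F_N^{-1}(i\pi x)\}.$$

For each grid point we may place $\zeta(x)$, its conjugate, or neither in $Z$. By (14), every sum of the grid values $f_N(x)$ with coefficients in $\{-1,0,1\}$ is the angle $\Theta(2\pi)$ of a Daubechies wavelet of order $N$.

On $(0,\delta)$ the functions $f_N$ and all their derivatives converge uniformly to those of

$$f(x)=\frac{G(i\pi x)-G(-i\pi x)}{2i},\qquad G(u)=\sum_{q\ge1}\log\Big\{1+\frac{2z_q}{(1+e^u)^{1/2}-1}\Big\}.$$

The function $G$ is analytic along the whole real axis. As $u\to+\infty$ we have $G(u)\to0$ and, because $z_q\asymp4^{-q}$, $G(-u)\asymp u^2$. An odd polynomial cannot grow at exactly this rate. Thus $G(u)-G(-u)$ is not a polynomial, and by analyticity neither is $f$.

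### C.3 Part (c)

We approximate $\pi/2$ by signed sums, using Prouhet's device of iterated differences. Fix an integer $K\ge1$. Since $f$ is analytic and not a polynomial, there are disjoint closed intervals $I_1,\dots,I_K\subset(0,\delta)$, of positive length, such that $f^{(k)}$ does not vanish on $I_k$.

Fix $k$ and a positive integer $D$, and put $\eta=2D/N$. Split the grid points of $I_k$ into consecutive blocks of $2^kD$ points. Each complete block consists of $D$ arithmetic progressions of length $2^k$ and step $\eta$. For large $N$ this gives at least $c_kN$ disjoint progressions, where $c_k>0$ does not depend on $D$.

Write $\Delta_\eta f(x)=f(x+\eta)-f(x)$. For the progression starting at $x$, the quantity

$$\Delta_\eta\Delta_{2\eta}\cdots\Delta_{2^{k-1}\eta}f_N(x)$$

uses each of its $2^k$ points once, with coefficient $\pm1$. It equals $2^{k(k-1)/2}\eta^kf_N^{(k)}(x')$ for some $x'\in I_k$. Its modulus therefore lies between $c_k'(D/N)^k$ and $C_k'(D/N)^k$, with positive constants independent of $D$. We may add it with either sign.

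Start from the empty sum, whose distance from $\pi/2$ is $A_0=\pi/2$. Suppose that the points of $I_1,\dots,I_{k-1}$ have brought the distance down to at most $A_{k-1}N^{-(k-1)}$. Choose $D$ with $c_kc_k'D^k\ge A_{k-1}$. The progressions in $I_k$ then have enough total size to cover this distance. Adding them one at a time in the required direction, we can stop within $A_kN^{-k}$ of $\pi/2$, where $A_k=C_k'D^k$.

After $K$ stages we have, for all large $N$, a wavelet with $|\Theta(2\pi)-\pi/2|\le A_KN^{-K}$. By part (a), $\gamma_N\le A_K^2N^{-2K}+(\pi/4)^{2N}$. ∎

## D Proof of Theorem 3

### D.1 An inequality for one coefficient

In this appendix $F_k$ denotes the $\chi^2_k$ distribution function.

**Lemma 2** *Let $x=\pi_1x_1+\pi_2x_2$ be a convex combination of positive numbers. Then*

$$\pi_1F_3(x_1)F_1(x_2)+\pi_2F_1(x_1)F_3(x_2)\le F_1\{\max(x_1,x_2)\}\,F_3(x).$$

**Proof:** Integration by parts gives $F_3/F_1=1-1/T$, where $T(x)=\int_0^1e^{x(1-t^2)/2}dt$. Clearly $T''\le T'/2$. Since $T$ is log-convex, $T'/T\ge T'(0)/T(0)=1/3$. Hence $TT''\le2T'^2$, so $1/T$ is convex and $F_3/F_1$ is concave. The left side of the inequality is therefore at most $F_1(x_1)F_1(x_2)F_3(x)/F_1(x)$. The result follows because $\min(x_1,x_2)\le x$. ∎

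Fix $(j,k)$ and let $\hat w$ denote the function in (4). The signal variance

$$v=E|d_{jk}|^2=n^{-1}\sum_lS_l\,|\hat w(2\pi l/n)|^2\tag{16}$$

is the same for $\psi$ and $\psi_0$. Let $\mathcal R$ and $\mathcal R_0$ be their respective values of $E|\hat d_{jk}-d_{jk}|^2$. If $\Pi_{jk}$ has rank one for $\psi$, then $\mathcal R=\mathcal R_0$.

Otherwise, choose a real orthonormal basis $\mathbf u_1,\mathbf u_2$ of its range in which the two signal coordinates are independent, with variances $a_1$ and $a_2$. Write $\psi_{jk}=c_1\mathbf u_1+c_2\mathbf u_2$ and $\alpha_q=|c_q|^2$. Then

$$\alpha_1+\alpha_2=1,\qquad v=\alpha_1a_1+\alpha_2a_2.$$

The data coordinates are $Y_q=(1+a_q)^{1/2}X_q$, with $X_1$ and $X_2$ independent standard normal, and $\theta=Y_1^2+Y_2^2$. Put $p_q=E\{X_q^2I(\theta\le\lambda)\}$. Given $(Y_1,Y_2)$, the $q$th signal coordinate has mean $a_qY_q/(1+a_q)$ and variance $a_q/(1+a_q)$. Its mean squared error under hard thresholding is therefore

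$$\frac{a_q+(1-p_q)+a_q^2p_q}{1+a_q}=1+(a_q-1)p_q .$$

The two errors are uncorrelated, by symmetry under a change of sign of one coordinate. With $x=\lambda/(1+v)$, we obtain

$$\mathcal R=1+\sum_q\alpha_q(a_q-1)p_q,\qquad\mathcal R_0=1+(v-1)F_3(x).$$

Now put $x_q=\lambda/(1+a_q)$ and $\pi_q=\alpha_q(1+a_q)/(1+v)$. The $\pi_q$ sum to one, and $\pi_1x_1+\pi_2x_2=x$. Since $\theta\le\lambda$ implies $X_q^2\le x_q$ for both $q$, we have $p_1\le F_3(x_1)F_1(x_2)$, and similarly for $p_2$. Apply Lemma 2 to $\sum_q\alpha_q(1+a_q)p_q$. This gives

$$\mathcal R\le\mathcal R_0-\mathcal G+\mathcal L,\tag{17}$$

where

$$\mathcal G=(1+v)F_3(x)\big[1-F_1\{\max(x_1,x_2)\}\big]\ge0,\qquad\mathcal L=2\Big\{F_3(x)-\sum_q\alpha_qp_q\Big\}.$$

As in (8), $1-p_q\le P\{\chi_4^2>\min(x_1,x_2)\}$. Hence

$$\mathcal L\le2F_3(x),\qquad\mathcal L\le2P\{\chi^2_4>\min(x_1,x_2)\}.\tag{18}$$

### D.2 Parts (a) and (c)

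The levels with $2^j<2N$ contribute $O(\lambda)$ by (7). At the other levels $\alpha_q\ge(1-\rho_r)/2$, and $\rho_r\to\rho<1$. There is thus a constant $\alpha>0$, depending only on $\psi$, such that $\alpha_q\ge\alpha$ whenever the rank is two. In particular $a_q\le v/\alpha$. Note also that $\mathcal R_0$ is at least the Bayes risk $v/(1+v)$.

We apply (18) in three ranges.

- If $v\ge\lambda^{1/2}$, then $\mathcal L\le2\mathcal R_0/(v-1)\le C\lambda^{-1/2}\mathcal R_0$.
- If $1/\lambda\le v<\lambda^{1/2}$, then $\mathcal L\le2P(\chi^2_4>\alpha\lambda^{1/2}/2)$ and $\mathcal R_0\ge1/(1+\lambda)$. Again $\mathcal L\le C\lambda^{-1/2}\mathcal R_0$.
- If $v<1/\lambda$, then $x_q\ge\lambda-1/\alpha$, so $\mathcal L\le C\lambda e^{-\lambda/2}\le C\lambda/n$.

Summing (17) and using (6), we find

$$R_\psi\le(1+C\lambda^{-1/2})R_{\psi_0}+C\lambda-\sum\mathcal G_{jk},\tag{19}$$

where the sum is over the thresholded indices of rank two with $2^j\ge2N$. This proves (a).

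For (c), the best real rule has risk $v/(1+v)$ at each coefficient. The complex posterior mean has the same risk when the rank is one. When the rank is two its risk is $\sum_q\alpha_qa_q/(1+a_q)$, which is at most $v/(1+v)$ by concavity. Summing as in (6) gives the result.

### D.3 Part (b)

Put $M=(n/\lambda)^{1/(2s+1)}$. By (4), $|\hat w(\xi)|^2\le C2^r(2^r|\xi|)^{2N}$. Use this bound in (16) for $|l|\le2^j$, and Parseval's identity for $|l|>2^j$. Since $s<N$, we obtain

$$v\le Cn2^{-j(2s+1)}=C\lambda(M2^{-j})^{2s+1}.$$

We have $\mathcal R_0\le v+1-F_3(x)\le Cv+C\lambda/n$, by Markov's inequality if $v\ge1/\lambda$ and by the tail in (8) otherwise. Also $\mathcal R_0\le C\lambda$. Summing over the levels gives $R_{\psi_0}\le C\lambda M$.

Now take the level with $M\le2^j<2M$. By (4), the energy of $\psi_{jk}$ at frequencies $|l|\le D2^j$ is at least

$$\sum_{|l|\le D2^j}2^{-j}|\hat\psi(2\pi l2^{-j})|^2\longrightarrow\frac1{2\pi}\int_{|\xi|\le2\pi D}|\hat\psi|^2 .$$

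The limit tends to one as $D\to\infty$. Each $\mathbf u_q$ is the real part of a multiple of $\psi_{jk}$ by a scalar of modulus at most $\alpha^{-1/2}$. For a suitable fixed $D$ and large $n$, at least half of the energy of $\mathbf u_q$ therefore lies at $|l|\le D2^j$. At these frequencies $S_l$ is at least a constant multiple of $\lambda$.

Together with $a_q\le v/\alpha$, this shows that $a_1$, $a_2$ and $v$ are of exact order $\lambda$. Hence $x_1$, $x_2$ and $x$ are bounded away from zero and infinity. It follows that $\sum_k\mathcal G_{jk}\ge c_0\lambda M$ for some $c_0>0$, and also that $R_{\psi_0}\asymp\lambda M$. Dividing (19) by $R_{\psi_0}$ proves (b). ∎

## E Proof of Theorem 4

### E.1 Coefficients near a jump

Let $\Psi(u)=\int_0^u\psi$.

**Lemma 3** *For a real Daubechies wavelet of order $N\ge3$, $\Psi\ne0$ almost everywhere on $(0,2N-1)$.*

**Proof:** We use local linear independence (Lemarié and Malgouyres, 1991; Meyer, 1991): if $\sum c_k\phi(x-k)$ vanishes on an open interval, then $c_k=0$ whenever $(k,k+2N-1)$ meets that interval. The first and last coefficients of $\psi$ in terms of $\phi(2x-k)$, $0\le k\le2N-1$, are non-zero. Hence $\psi$ vanishes on no subinterval of $(0,2N-1)$.

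Suppose that $\Psi$ vanishes on a subset of positive measure. Then its derivative $\psi$ vanishes almost everywhere on that subset. Take dyadic intervals shrinking to a density point, rescale them to $[0,1]$, and normalize the restrictions of $\psi$ in $L_2$. The resulting unit vectors lie in the finite-dimensional span of the translates of $\phi$ on $[0,1]$, and they tend to zero in measure. This contradicts the compactness of the unit sphere. ∎

Now let $\psi$ be real or complex, and let $\Phi(u)=\int_{-\infty}^u\phi$. Integrating the identity $\psi(x)=\sum_pw^{(r)}_p2^{r/2}\phi(2^rx-p)$ gives

$$2^{r/2}\Psi(u)=\sum_pw_p^{(r)}\Phi(2^ru-p).$$

This differs from $\sum_{p<2^ru}w_p^{(r)}$ by at most $C\delta_r$, where $\delta_r=\max_p|w_p^{(r)}|$. The $L_2$ convergence of $\psi^{(r)}$ implies that $\delta_r\to0$, so $\sum_{r\le J}\delta_r^2=o(J)$.

If $2^{-j}[k,k+2N-1]$ contains just one jump, of height $A\Delta$ and at the point $2^{-j}(k+u)$, it follows that

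$$d_{jk}=-A\Delta\,2^{r/2}\,\overline{\Psi(u)}+O(\delta_r).\tag{20}$$

The risk of each coefficient is the sum of a bias term $|d|^2P(\theta\le\lambda)$ and a noise term $E\{|\varepsilon|^2I(\theta>\lambda)\}\le1$.

At a fixed finite number of coarse levels a support may contain several jumps. Summing (20) over them gives $d_{jk}=An^{1/2}D_{jk}(U)+o(1)$, where $D_{jk}$ does not depend on $n$. For fixed $A$ and $U$ the bias term tends to zero, whether or not $D_{jk}(U)=0$. It is bounded by $C\lambda$, so by dominated convergence these levels contribute $o(J)$.

### E.2 Upper bound

Coefficients whose supports contain no jump have $\Pi_{jk}\mathbf g=0$. By (8), they contribute at most $\{\nu\log2+o(1)\}J$ in all. For a real wavelet they contribute at most $nP(\chi^2_3>\lambda)=o(J)$.

Consider the remaining coefficients associated with one jump. At each level, summing over $k$ and averaging over $U$ amounts to integrating over $u\in(0,2N-1)$. Fix $u$, and put $D_r=A|\Delta|2^{r/2}|\Psi(u)|$. If $\Psi(u)\ne0$, the distribution of $A$ gives

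$$E\sum_{r\in\mathbb Z}D_r^2I(D_r^2\le x)=\int_{-\infty}^{\log_2x}2^t\,dt=\frac x{\log2}.\tag{21}$$

If $\Psi(u)=0$ the left side is zero.

Let $\tau=(1+\rho)/2$ and fix a small $\eta>0$. Any fixed number of the finest levels contribute $O(1)$. At the other levels, (10) shows that $\theta\le\lambda$ implies $|d^*|^2\le(\tau+\eta)\lambda$.

If $D_r^2>(\tau+2\eta)\lambda$, then (20) and the Gaussian tail make the bias term $o(1)$, uniformly. Otherwise the bias term is at most $(1+\eta)D_r^2+C_\eta\delta_r^2$. Apply (21) and let $\eta\to0$. Uniformly in $u$, the expected bias terms sum to at most

$$\{\tau+o(1)\}\lambda/\log2=\{1+\rho+o(1)\}J.$$

The noise terms sum to at most $J$. Integrating over $u$, summing over the jumps and using (6), we obtain

$$R_\psi\le\{(2+\rho)K(2N-1)+\nu\log2+o(1)\}J,\qquad R_{\psi_0}\le\{3K(2N-1)+o(1)\}J.$$

### E.3 Lower bound for a real wavelet

Fix $u$ with $\Psi(u)\neq0$. At all but $O(\log J)$ levels we have $D_r^2\ge4\lambda$. At those levels the noise term tends to one uniformly, so the noise terms sum to $\{1+o(1)\}J$.

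If $D_r^2\le(1-\eta)\lambda$, the coefficient is set to zero with probability tending to one uniformly. By (20), $d^2\ge(1-\eta)D_r^2-C_\eta\delta_r^2$. In (21) with $x=(1-\eta)\lambda$, the terms with $r\le0$ contribute $O(1)$, and those with $r\ge J-O(1)$ vanish for large $n$. Letting $\eta\to0$, we see that the expected bias terms sum to at least

$$\{1+o(1)\}\lambda/\log2=\{2+o(1)\}J.$$

By Lemma 3 these bounds hold for almost every $u$. Fatou's lemma gives $\liminf R_{\psi_0}/J\ge3K(2N-1)$. Together with E.2, this proves the theorem. ∎
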